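# Adaptive Multiple Decisions by Hölder's Inequality

Claude

*Autonomous unpublished manuscript*

Rukhin's theorem tells when a single classification rule attains the best exponential error rate at every value of a finite nuisance parameter. A short self-contained proof is given. Sufficiency comes from Markov's inequality, and necessity from Hölder's inequality applied at a suitably chosen exponent. The argument needs no large deviation theorem, law of large numbers or optimality property of Bayes rules, and it has no boundary cases.

## 1 Classification Problem and Adaptive Rules

Suppose that $x=(x_1,\dots,x_n)$ consists of independent observations with a common distribution $F_i^\alpha$. The index $i\in\{1,\dots,g\}$, $g\ge2$, is to be identified, while $\alpha\in\{1,\dots,A\}$ is an unknown nuisance parameter. As in Rukhin (2000), the distributions are mutually absolutely continuous, so their densities $f_i^\alpha$ with respect to a $\sigma$-finite measure $\mu$ can be taken positive everywhere. Denote by $F^n$ the $n$-fold product of a measure $F$, and put $P_i^\alpha=(F_i^\alpha)^n$. A rule $\delta$ specifies for each $n$ a measurable function of $x$ with values in $\{1,\dots,g\}$.

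For finite measures $F$ and $G$ with positive densities $p$ and $q$, let

$$H_s(F,G)=\log\int p^sq^{1-s}\,d\mu,\qquad s>0,$$

where the value $+\infty$ is allowed if $s>1$. By Fubini's theorem $H_s(F^n,G^n)=nH_s(F,G)$.

On $(0,1)$ the function $H_s$ is finite and differentiable. Indeed, for $\varepsilon\le s\le1-\varepsilon$ the integrand is at most $(p+q)e^{-\varepsilon|\log(p/q)|}$. Its derivative in $s$ is therefore dominated by $(p+q)/\varepsilon$.

The best error rate for a known $\alpha$ is

$$\rho_\alpha=\max_{i\ne k}\inf_{s>0}H_s(F_i^\alpha,F_k^\alpha).\tag{1}$$

This classical fact (Chernoff, 1952, Krafft and Puri, 1974) is not assumed here; it comes out of the proof. The number $\rho_\alpha$ is finite, since for probability measures $H_1=0$ and $H_s\ge\log G(p\ge q)>-\infty$.

Call a rule $\delta$ *adaptive* if

$$\lim_{n\to\infty}\frac1n\log\max_iP_i^\alpha(\delta\ne i)=\rho_\alpha\quad\text{for every }\alpha.\tag{2}$$

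The Bayes risk for fixed positive prior probabilities is within a constant factor of the maximum risk, so it leads to the same notion. In Rukhin (2000) the definition is printed with a lower limit. Section 3 explains why it must be read as in (2), or at least with one subsequence of sample sizes for all $\alpha$. The proof covers both of these readings.

Following Rukhin, introduce the rescaled measures $\tilde F_i^\alpha=e^{-\rho_\alpha}F_i^\alpha$. Their products $\tilde P_i^\alpha=e^{-n\rho_\alpha}P_i^\alpha$ have the densities

$$\ell_i^\alpha(x)=e^{-n\rho_\alpha}\prod_{j=1}^nf_i^\alpha(x_j).$$

His criterion involves the quantity

$$\begin{aligned}\Delta&=\max_{\alpha,\beta}\max_{i\ne k}\inf_{s>0}H_s(\tilde F_i^\alpha,\tilde F_k^\beta)\\&=\max_{\alpha,\beta}\max_{i\ne k}\inf_{s>0}\Big[H_s(F_i^\alpha,F_k^\beta)-s\rho_\alpha-(1-s)\rho_\beta\Big].\end{aligned}\tag{3}$$

By (1) the largest term with $\alpha=\beta$ equals zero, so that $\Delta\ge0$. His rule is

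$$\delta_a(x)\in\operatorname*{arg\,max}_i\ \max_\alpha\ell_i^\alpha(x),\tag{4}$$

with ties broken in any measurable way.

Adaptation conditions were derived from a multivariate Chernoff theorem by Rukhin (1982). The criterion $\Delta=0$ is due to Rukhin (1984), and it is proved again as Theorem 2 of Rukhin (2000). That proof uses Chernoff's theorem for the lower bound and its multivariate version for the analysis of (4). Liese and Miescke (1999) obtained adaptation conditions for more general sequences of experiments. The normalization of errors by the best error for a known parameter also underlies the competitive minimax approach of Feder and Merhav (2002).

The multivariate theorem can be avoided by the standard reduction to pairs of hypotheses, as in Lemma 2 below. The real difficulty is then Chernoff's lower bound for two measures of arbitrary total mass, which is Lemma 1. Its usual proof passes to the likelihood ratio test, introduces a tilted distribution, identifies the mean log-likelihood ratio under it, and applies the law of large numbers. It then treats separately the cases where $H_s$ is smallest inside $[0,1]$ and at an endpoint. See the Appendix of Nussbaum and Szkoła (2009), and Theorem 3.1 of Kelbert and Kalimulina (2026), who also give a pairwise reduction. For rescaled measures the endpoint cases do occur (Section 3).

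Here these steps are replaced by one inequality, written at a minimum point of $H_s/[s(1-s)]$ rather than of $H_s$. Hölder's inequality is a known tool for lower bounds on tail probabilities (see Janson and Warnke, 2016, Section 2.2), and related Rényi divergence bounds give strong converses in testing (see Bruno, Vandenbroucque and Esposito, 2026). The principle that differentiability yields a lower bound is familiar from the Gärtner–Ellis theorem (Ellis, 1984). The contribution of this note is the choice of the exponent, which lets Hölder's inequality handle both errors at once. I have not seen this choice elsewhere.

## 2 Existence criterion: proof and corollaries

**Theorem 1** (Rukhin). *The equality $\Delta=0$ is necessary and sufficient for the existence of an adaptive rule. When it holds, the rule (4) is adaptive.*

Two lemmas are needed, one for each bound on the errors.

**Lemma 1** *Let $F$ and $G$ be finite measures with positive densities, and let $c<\inf_{0<s<1}H_s(F,G)$. Then for all sufficiently large $n$, every measurable set $B$ of samples satisfies*

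$$\max\{G^n(B),\,F^n(B^c)\}>e^{nc}.$$

Proof. Multiplying both measures by $e^{-c}$, we may assume that $c=0$. Then $h(u)=H_u(F,G)$ is bounded below on $(0,1)$ by a positive constant, so that

$$w(u)=\frac{h(u)}{u(1-u)}$$

tends to infinity at both endpoints. Let $s\in(0,1)$ be a point where $w$ is smallest. Since $w'(s)=0$, the functions

$$\frac{h(u)}u=(1-u)w(u)\qquad\text{and}\qquad\frac{h(u)}{1-u}=uw(u)$$

have at $s$ the derivatives $-w(s)<0$ and $w(s)>0$. Hence there are $r$ and $t$ with $0<r<s<t<1$ such that

$$a=\frac st\,h(t)<h(s),\qquad b=\frac{1-s}{1-r}\,h(r)<h(s).\tag{5}$$

Suppose that $G^n(B)\le1$ and $F^n(B^c)\le1$. By Hölder's inequality, $\int Y^\theta d\nu\le(\int Y\,d\nu)^\theta$ whenever $Y\ge0$, $0<\theta<1$ and $\nu$ has mass at most one. Thus, with $L=dF^n/dG^n$,

$$\begin{aligned}e^{nh(s)}&=\int_BL^s\,dG^n+\int_{B^c}L^{s-1}\,dF^n\\&\le\Big(\int L^t\,dG^n\Big)^{s/t}+\Big(\int L^{r-1}\,dF^n\Big)^{(1-s)/(1-r)}=e^{na}+e^{nb}.\end{aligned}$$

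The numbers $s,a,b$ depend on neither $n$ nor $B$, so (5) makes this impossible for large $n$. □

Define the rescaled risk of a rule by

$$R_n(\delta)=\max_{\alpha,i}\tilde P_i^\alpha(\delta\ne i)=\max_{\alpha,i}e^{-n\rho_\alpha}P_i^\alpha(\delta\ne i).$$

**Lemma 2** *For every $n$ one has $R_n(\delta_a)\le A(g-1)e^{n\Delta}$.*

Proof. Fix $i$ and $\alpha$. If $\delta_a(x)\ne i$, then $\ell_k^\beta(x)\ge\ell_i^\alpha(x)$ for one of the $A(g-1)$ pairs $(k,\beta)$ with $k\ne i$. For each such pair and each $s>0$, Markov's inequality gives

$$\tilde P_i^\alpha\big(\ell_k^\beta\ge\ell_i^\alpha\big)\le\int\big(\ell_k^\beta/\ell_i^\alpha\big)^s\,d\tilde P_i^\alpha=\exp\big\{nH_s(\tilde F_k^\beta,\tilde F_i^\alpha)\big\}.$$

By (3) the infimum of the right-hand side over $s>0$ is at most $e^{n\Delta}$. It remains to sum over the pairs. □

Proof of Theorem 1. Let $\delta$ be any rule and let $i\ne k$. The set $B=\{\delta=i\}$ is contained in $\{\delta\ne k\}$, and its complement is $\{\delta\ne i\}$. Lemma 1 with $F=\tilde F_i^\alpha$ and $G=\tilde F_k^\beta$ therefore shows that for all $\alpha,\beta$

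$$\liminf_{n\to\infty}\frac1n\log R_n(\delta)\ge\inf_{0<s<1}H_s(\tilde F_i^\alpha,\tilde F_k^\beta)\ge\inf_{s>0}H_s(\tilde F_i^\alpha,\tilde F_k^\beta).\tag{6}$$

If $\delta$ is adaptive, the left-hand side is zero, because $\alpha$ takes finitely many values. Thus $\Delta\le0$, that is, $\Delta=0$.

Conversely, if $\Delta=0$, then Lemma 2 gives for all $n$ and $\alpha$

$$\max_iP_i^\alpha(\delta_a\ne i)\le A(g-1)e^{n\rho_\alpha}.\tag{7}$$

Now apply Lemma 1 to a pair $F_i^\alpha,F_k^\alpha$ attaining the maximum in (1), again with $B=\{\delta=i\}$. It shows that every rule $\delta$ satisfies

$$\liminf_{n\to\infty}\frac1n\log\max_iP_i^\alpha(\delta\ne i)\ge\rho_\alpha.\tag{8}$$

Together, (7) and (8) yield (2) for $\delta_a$. □

The same inequalities measure the loss when adaptation fails. They also allow $s$ to be restricted to $(0,1)$, as in Corollary 1 of Rukhin (2000).

**Corollary 1** *The value of $\Delta$ is unchanged if the infima in (3) are taken over $0<s<1$. For every rule $\delta$,*

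$$\liminf_{n\to\infty}\frac1n\log R_n(\delta)\ge\Delta=\lim_{n\to\infty}\frac1n\log R_n(\delta_a).$$

Proof. Let $\Delta'\ge\Delta$ be the value obtained with the restricted infima. By (6) the lower limit is at least $\Delta'$ for every rule, including $\delta_a$. By Lemma 2 the upper limit for $\delta_a$ is at most $\Delta$. □

**Corollary 2** *If some rule satisfies (2) along one subsequence of sample sizes common to all $\alpha$, then $\delta_a$ is adaptive and (7) holds for every $n$.*

Proof. Along that subsequence $n^{-1}\log R_n(\delta)\to0$, so (6) gives $\Delta=0$. □

## 3 Definition of Adaptation and Example

Let $F_i^\alpha=N(\eta_i^\alpha,1)$ with $m_\alpha=\frac12\min_{i\ne k}|\eta_i^\alpha-\eta_k^\alpha|>0$. For two such distributions whose means are at distance $d$, one has $H_s=-s(1-s)d^2/2$. Hence $\rho_\alpha=-m_\alpha^2/2$. For the pair $\tilde F_i^\alpha,\tilde F_k^\beta$, with $d=|\eta_i^\alpha-\eta_k^\beta|$, the functions in the proof of Lemma 1 are given by

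$$2h(s)=sm_\alpha^2+(1-s)m_\beta^2-s(1-s)d^2,\qquad 2w(s)=\frac{m_\alpha^2}{1-s}+\frac{m_\beta^2}s-d^2.$$

The function $2w$ is smallest at the interior point $s=m_\beta/(m_\alpha+m_\beta)$, where it equals $(m_\alpha+m_\beta)^2-d^2$. Since $h$ is positive at both endpoints, Theorem 1 and Corollary 1 show that an adaptive rule exists exactly when

$$|\eta_i^\alpha-\eta_k^\beta|\ge m_\alpha+m_\beta\quad\text{for all }\alpha,\beta\text{ and }i\ne k.$$

This is the univariate case of condition (24) in Rukhin (2000).

The condition fails in the introductory example of that paper, where $g=A=2$, $(\eta_1^1,\eta_2^1)=(-1,1)$ and $(\eta_1^2,\eta_2^2)=(2,-2)$. There $\Delta=1/2$, and this value comes from

$$h(s)=H_s(\tilde F_2^2,\tilde F_1^1)=(1+s)^2/2.$$

This function has no stationary point in $[0,1]$, so the usual proof needs its endpoint case already here. The proof of Lemma 1 with $c=0$ simply uses $s=1/3$.

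The example also explains the form of (2). Suppose that only the lower limit were required to equal $\rho_\alpha$, separately for each $\alpha$. Consider the rule that uses maximum likelihood in the family $\alpha$ whenever $n\equiv\alpha\pmod A$. By (7) for a single family and by (8), it would meet this requirement for any collection of families, including the one above with $\Delta=1/2$. The necessity statement therefore has to compare the families at the same sample sizes. By Corollary 2, a common subsequence and the full sequence lead to the same criterion.

Finally, the proof extends to randomized rules. In Lemma 1 one replaces the indicator of $B$ by a test function $0\le\varphi\le1$ and applies Hölder's inequality to the measures $\varphi\,dG^n$ and $(1-\varphi)\,dF^n$.

Common supports are not essential either, provided that every $\rho_\alpha$ is finite and the integral defining $H_s$ is taken over $\{pq>0\}$. Restricting $F$ and $G$ to this set preserves $H_s$ and can only decrease $G^n(B)$ and $F^n(B^c)$. Thus Lemma 1 remains true, and the rest of the proof is unchanged.
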